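# Unavoidable convergence rates of deterministic first-order methods in Banach spaces, and a characterization of reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimization of a smooth convex function plus a nonsmooth one on an infinite-dimensional Banach space, assuming that a bounded minimizing sequence exists. A nonincreasing positive sequence $(e_n)$ is called unavoidable if every deterministic first-order method, on some fixed problem, has error at least a constant times $e_n$ after $n$ oracle calls, for all $n$. In a nonreflexive space this happens exactly when $ne_n$ is bounded. In a reflexive space that is not superreflexive, it happens exactly when $ne_n\to0$. If $q$ is the least power type of a uniformly convex renorming and is attained, it happens exactly when $\sum(ne_n)^{q/2}<\infty$. In particular, a space is reflexive if and only if one method has error $o(1/n)$ on every such problem. If only problems with a minimizer are admitted, $o(1/n)$ is possible in every separable space, and impossible in every nonseparable dual of a separable space.

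**Keywords:** convergence rate; forward-backward splitting; lower bound; reflexivity; uniform convexity

**Mathematics Subject Classification:** 90C25, 90C60, 65K05, 46B10, 46B20

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. We study the problem

$$\min_{x\in X}\ \Phi(x):=f(x)+g(x)\tag{1.1}$$

under three standing hypotheses:

- $f:X\to(-\infty,+\infty]$ is a proper closed convex function.
- $g:X\to\mathbb R$ is convex and differentiable, and $\nabla g:X\to X^*$ is $L$-Lipschitz.
- $\Phi$ has a bounded minimizing sequence. In particular, $\Phi^*=\inf\Phi$ is finite.

The problem is called *solvable* if the infimum is attained. In a reflexive space the third hypothesis is equivalent to solvability.

Bredies [1] carried forward-backward splitting over to reflexive spaces. Guan and Song [2], starting from the method of Malitsky and Tam [3], considered the scheme

$$J(x_n)-t_n\nabla g(x_n)-\lambda_n\big(\nabla g(x_{n+1})-\nabla g(x_n)\big)\in J(x_{n+1})+t_n\partial f(x_{n+1}),$$

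where $J$ is the duality mapping of a reflexive, strictly convex and smooth space. Under further conditions on $J$ and the stepsizes, they obtained estimates such as $\Phi(x_n)-\Phi^*\le\bar c/n$. The constant $\bar c$ depends on the problem, so these estimates describe what happens on one fixed problem as $n\to\infty$. This suggests two questions. What are the best estimates of this kind in a given space? And does reflexivity have any bearing on the rate?

Classical complexity theory [4] addresses a different question, since its hard problem may change with $n$. Accelerated methods attain the worst-case order $n^{-1-2/q}$ in $q$-uniformly convex spaces [5, 6]. Guzmán and Nemirovski [7] proved that this order is optimal on $\ell^q$ balls for $2\le q<\infty$, and obtained the lower bound $1/(n\log n)$ for $q=\infty$.

On a fixed problem one can do better. In Hilbert space, suitable inertial forward-backward methods satisfy

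$$\sum_n n\,(\Phi(x_n)-\Phi^*)<\infty,\qquad \Phi(x_n)-\Phi^*=o(n^{-2});$$

see Chambolle and Dossal [8] and Attouch and Peypouquet [9]. Hinder and Jiang [10] derive asymptotic lower bounds in Hilbert space by adding rescaled hard instances placed on orthogonal blocks. Pokutta [11] obtains $o(1/n)$ for Frank–Wolfe methods under a local sharpness condition. In learning theory, rates on individual problems were classified by Bousquet et al. [12].

We give such a classification for (1.1). A *method* knows $X$, $f$ and $L$. At step $n$ it chooses a point $y_n\in X$, receives $g(y_n)$ and $\nabla g(y_n)$, and reports a point $x_n\in X$. Its choices are arbitrary deterministic functions of the answers received so far, and only oracle calls are counted. Put $\Delta_n=\Phi(x_n)-\Phi^*$.

A nonincreasing positive sequence $(e_n)$ is *unavoidable* in $X$ if, for every method, there are a problem (1.1) and a constant $c>0$ such that

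$$\Delta_n\ge c\,e_n\qquad\text{for all }n\ge1 .$$

For infinite-dimensional $X$, Theorem 3.1 shows that this holds if and only if

- $(ne_n)\in\ell^\infty$, when $X$ is not reflexive;
- $(ne_n)\in c_0$, when $X$ is reflexive but not superreflexive;
- $(ne_n)\in\ell^{q/2}$, when $q$ is the least power type of an equivalent uniformly convex norm.

If the infimum $q$ of the power types is finite but not attained, the last condition is still sufficient, but we prove necessity only with any $r>q$ in place of $q$. In Hilbert space the theorem is a sharp form of the results just quoted. Theorem 3.2 treats solvable problems in separable spaces and in duals of separable spaces.

The upper bounds in reflexive spaces come from a restarted accelerated forward-backward method. The lower bounds need two ingredients. The first is a single smooth function that is hard at all times and loses no logarithm, since such a loss would hide the difference between $1/n$ and $o(1/n)$. The second is a replacement for orthogonal blocks that works in every Banach space.

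## 2. Mathematical toolbox

We write $B_X$ for the closed unit ball and $E^\perp\subset X^*$ for the annihilator of $E\subset X$. The norm of $\ell^q$ is $\|\cdot\|_q$, and $2/q=0$ when $q=\infty$.

For $2\le q<\infty$, a norm is *$q$-uniformly convex* if, for some $\kappa>0$,

$$\Big\|\frac{x+y}2\Big\|^q+\kappa\|x-y\|^q\le\frac{\|x\|^q+\|y\|^q}2,\qquad x,y\in X.\tag{2.1}$$

Equivalently, its modulus of convexity has power type $q$. Let $q(X)\in[2,\infty]$ be the infimum of those $q$ for which $X$ has an equivalent $q$-uniformly convex norm. It is finite exactly when $X$ is superreflexive [13].

**Lemma 2.1.** ([13, Section 3]; see also [14, Sections 4 and 5].) *Let $2\le r<\infty$, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform random signs. Suppose that there is $C$ such that*

$$\Big(\mathbb E\Big\|\sum_{i\le N}\varepsilon_id_i\Big\|^2\Big)^{1/2}\le CN^{1-1/r}$$

*for all $N$ and all functions $d_i=d_i(\varepsilon_1,\dots,\varepsilon_{i-1})$ with values in $B_{X^*}$. Then $q(X)\le r$.*

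**Lemma 2.2.** [15] *Every reflexive space has an equivalent locally uniformly convex norm. Such a norm is strictly convex, and for it $z_j\rightharpoonup z$ and $\|z_j\|\to\|z\|$ imply $z_j\to z$.*

**Lemma 2.3.** [16] *For every $d$ and $0<\theta<1$, each infinite-dimensional Banach space has a $d$-dimensional subspace carrying a Euclidean norm $|\cdot|$ with $\theta|a|\le\|a\|\le|a|$.*

For $y\in X$ put

$$h_y(u)=f(u)+g(y)+\langle\nabla g(y),u-y\rangle .$$

Convexity and the descent lemma give $h_y\le\Phi\le h_y+\frac L2\|\cdot-y\|^2$. Throughout, $A_k=k(k+1)/2$ and $\alpha_k=2/(k+1)$.

**Lemma 2.4.** *If $y=(1-\alpha_k)v+\alpha_kw$ and $v'=(1-\alpha_k)v+\alpha_kw'$, then*

$$A_k\Phi(v')\le A_{k-1}\Phi(v)+k\,h_y(w')+L\|w'-w\|^2,$$

*where the first term on the right is absent for $k=1$.*

*Proof.* We have $\Phi(v')\le h_y(v')+\frac L2\alpha_k^2\|w'-w\|^2$ and $h_y(v')\le(1-\alpha_k)\Phi(v)+\alpha_kh_y(w')$. Multiply by $A_k$ and use $A_k\alpha_k^2\le2$. □

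In place of a Bregman distance we use

$$H(x,y)=\|x\|^2+\|y\|^2-2\Big\|\frac{x+y}2\Big\|^2\ \ge\ \frac12(\|x\|-\|y\|)^2.\tag{2.2}$$

**Lemma 2.5.** *Suppose that the norm satisfies (2.1), or that $q=\infty$ and the norm is arbitrary. There is a constant $K$ such that, for all $N\ge1$ and $x,y\in X$,*

$$\|x-y\|^2\le KN^{1-2/q}\Big(H(x,y)+\frac{\max\{\|x\|,\|y\|\}^2}{16N}\Big).$$

*Proof.* For $q=\infty$ take $K=64$. Let $q<\infty$. By homogeneity and symmetry, assume $\|x\|=1\ge t=\|y\|$. Put $d=\|x-y\|$, $a=(1+t)/2$ and $b=\|(x+y)/2\|\le a$. Then $H(x,y)=\frac12(1-t)^2+2(a^2-b^2)$, and (2.1) gives

$$\kappa d^q\le\Big(\frac{1+t^q}2-a^q\Big)+(a^q-b^q)\le\frac{q(q-1)}8(1-t)^2+\frac q2(a^2-b^2)\le\frac{q^2}4H(x,y).$$

Considering the cases $d\le N^{-1/q}$ and $d>N^{-1/q}$ shows that $d^2\le N^{1-2/q}(d^q+1/N)$. Take $K=\max\{16,q^2/(4\kappa)\}$. □

## 3. Main results

We begin with the upper bounds. In Algorithm 3.1 the space $X$ is reflexive, and one of the following holds:

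- $q<\infty$ and the norm satisfies (2.1);
- $q=\infty$ and the norm is as in Lemma 2.2.

Passing to an equivalent norm only multiplies $L$ by a known constant.

**Algorithm 3.1. Restarted accelerated forward-backward splitting**

Put $z_0=0$. Stage $j=0,1,2,\dots$ has two steps.

*Step 1.* Set $N=2^j$, $\beta=KLN^{1-2/q}$ and $v_0=w_0=z_j$. For $k=1,\dots,N$ compute

$$\begin{cases}y_k=(1-\alpha_k)v_{k-1}+\alpha_kw_{k-1},\\[2pt] w_k=\operatorname{argmin}_{u\in X}\big\{\sum_{i\le k}i\,h_{y_i}(u)+\beta\|u-z_j\|^2\big\},\\[2pt] v_k=(1-\alpha_k)v_{k-1}+\alpha_kw_k,\end{cases}$$

and evaluate $\Phi(v_k)$.

*Step 2.* Among the points $v_k$, $k\ge1$, of stages $0,\dots,j$, let $\bar x_j$ have the least value of $\Phi$. Let $\varphi_j$ be the maximum of all the functions $h_{y_k}$ from these stages. Let $z_{j+1}$ be the element of least norm in

$$C_j=\{u\in X:\varphi_j(u)\le\Phi(\bar x_j)\}.$$

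After each oracle call, report the latest available $\bar x_j$.

**Remark 3.1.** The function minimized in Step 1 is proper, closed, strictly convex and coercive. The sets $C_j$ are closed, convex and decreasing, and they contain every solution. Hence the algorithm is well defined. Stage $j$ uses $2^{j+1}$ calls, and $\bar x_0$ is known after the first call.

Step 1 is accelerated dual averaging [17, 18]. Step 2 borrows from level methods [19] and from projection methods that force strong convergence [20]. The point of combining them is inequality (3.3) below, which bounds the progress of the next stage from above.

**Proposition 3.1.** *Put $\gamma_j=4KL\,2^{-j(1+2/q)}$. Then Algorithm 3.1 satisfies*

$$\Phi(\bar x_j)\le\varphi_j(u)+\gamma_j\|u-z_j\|^2\qquad\text{for all }u\in X.\tag{3.1}$$

*Proof.* Translate so that $z_j=0$. Let $\Psi_k$ be the function minimized by $w_k$, with $\Psi_0=\beta\|\cdot\|^2$. From $\Psi_k(w_k)\le\Psi_k((u+w_k)/2)$ and the convexity of the $h_{y_i}$ we get

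$$\Psi_k(u)\ge\Psi_k(w_k)+\beta H(u,w_k).\tag{3.2}$$

In particular,

$$\Psi_k(w_k)\ge\Psi_{k-1}(w_{k-1})+\beta H(w_k,w_{k-1})+k\,h_{y_k}(w_k).$$

Put $M=\max_{1\le k\le N}\|w_k\|$. Summing the inequalities of Lemma 2.4 and then using Lemma 2.5, we obtain, for $1\le k\le N$,

$$A_k\Phi(v_k)\le\Psi_k(w_k)+\sum_{i\le k}\big(L\|w_i-w_{i-1}\|^2-\beta H(w_i,w_{i-1})\big)\le\Psi_k(w_k)+\frac{\beta M^2}{16}.$$

Fix $u$. If $\Phi(v_k)\le\varphi_j(u)$ for some $k\ge1$, then (3.1) holds. Otherwise (3.2) and (2.2) give, for $1\le k\le N$,

$$0\le A_k\big(\Phi(v_k)-\varphi_j(u)\big)\le\beta\Big(\|u\|^2+\frac{M^2}{16}-\frac12(\|w_k\|-\|u\|)^2\Big).$$

Choose $k$ with $\|w_k\|=M$. If $M>4\|u\|$, the last bracket is at most $M^2/8-9M^2/32<0$. Hence $M\le4\|u\|$. Taking $k=N$ now gives $\Phi(v_N)-\varphi_j(u)\le2\beta\|u\|^2/A_N\le\gamma_j\|u\|^2$. □

**Proposition 3.2.** *On every problem (1.1), Algorithm 3.1 satisfies $\Delta_n=o(n^{-1-2/q})$. If $q<\infty$ and $x^*$ is a solution, then also*

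$$\|(n\Delta_n)\|_{q/2}\le512\,K\kappa^{-2/q}L\|x^*\|^2 .$$

*Proof.* Let $x^*$ be a solution. Since $\|z_j\|\le\|x^*\|$, inequality (3.1) with $u=x^*$ shows that $\Phi(\bar x_j)\to\Phi^*$.

Next take $u=z_{j+2}\in C_{j+1}$. Then $\varphi_j(u)\le\varphi_{j+1}(u)\le\Phi(\bar x_{j+1})$, so

$$\Phi(\bar x_j)-\Phi(\bar x_{j+1})\le\gamma_jr_j^2,\qquad r_j:=\|z_{j+2}-z_j\|.\tag{3.3}$$

Since $\gamma_{j+1}\le\gamma_j/2$, summation yields

$$\Phi(\bar x_j)-\Phi^*\le\gamma_j\xi_j,\qquad \xi_j:=\sum_{i\ge0}2^{-i}r_{j+i}^2 .$$

The point $\bar x_j$ is reported only at steps $n<2^{j+3}$. At these steps,

$$n\Delta_n\le32KL\,2^{-2j/q}\xi_j.\tag{3.4}$$

For the first assertion it therefore suffices to show that $r_j\to0$.

Let $q=\infty$, and let $z$ be the element of least norm in $\bigcap_jC_j$. Then $\|z_j\|\le\|z\|$, and every weak cluster point of $(z_j)$ lies in $\bigcap_jC_j$. Hence $z_j\rightharpoonup z$ and $\|z_j\|\to\|z\|$. By Lemma 2.2, $z_j\to z$, and so $r_j\to0$.

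Let $q<\infty$, and put $C_{-1}=X$. The midpoint of $z_j$ and $z_{j+2}$ lies in $C_{j-1}$, so its norm is at least $\|z_j\|$. By (2.1),

$$2\kappa r_j^q\le\|z_{j+2}\|^q-\|z_j\|^q.$$

Hence $\sum r_j^q\le\|x^*\|^q/\kappa$. In particular $r_j\to0$, and Minkowski's inequality gives $\|\xi\|_{q/2}\le2\kappa^{-2/q}\|x^*\|^2$. Finally, (3.4) gives $\sum_n(n\Delta_n)^{q/2}\le8\sum_j(32KL\xi_j)^{q/2}$, and the stated estimate follows. □

**Proposition 3.3.**

(i) *In every Banach space there is a method with $\Delta_n=O(1/n)$ on every problem (1.1).*

(ii) *In every separable Banach space there is a method with $\Delta_n=o(1/n)$ on every solvable problem (1.1).*

*Proof.* Given a center $z$, put $v_0=z$ and iterate as follows. Set $y_k=(1-\alpha_k)v_{k-1}+\alpha_kz$. Let $w_k$ minimize $k\,h_{y_k}+L\|\cdot-z\|^2$ to within $2^{-k}$, and set $v_k=(1-\alpha_k)v_{k-1}+\alpha_kw_k$. Summing Lemma 2.4 gives

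$$\Phi(v_N)\le\max_{k\le N}h_{y_k}(u)+\frac{2L\|u-z\|^2}N+\frac2{N^2}\qquad(u\in X).\tag{3.5}$$

(i) Take $z=0$, report $v_n$ at step $n$, and let $u$ run through a bounded minimizing sequence.

(ii) Fix a dense sequence $(p_i)$ and put $C_0=X$. In stage $j\ge1$ do the following for each $r=1,\dots,j$. Take as center the first $p_i$ with $\operatorname{dist}(p_i,C_{j-1})\le2^{-r}$, perform $2^{j-r}$ iterations, and evaluate $\Phi$ at the result. Let $\bar x_j$ be the best result so far. Define $\varphi_j$ and $C_j$ as in Algorithm 3.1, and always report the latest $\bar x_j$. Stage $j$ uses at most $2^{j+1}$ calls.

Fix $r$. The index of the $r$th center is nondecreasing in $j$. It is bounded, because some $p_i$ is within $2^{-r}$ of a solution. So for large $j$ this center is a fixed point $z$, and $\operatorname{dist}(z,C_j)\le2^{-r}$ for all $j$.

Taking a solution as $u$ in (3.5) gives $\Phi(\bar x_j)\to\Phi^*$. Taking the infimum over $u\in C_{j+1}$ gives, for large $j$,

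$$\Phi(\bar x_j)-\Phi(\bar x_{j+1})\le2L\,2^{-r-j}+2\cdot4^{r-j}.$$

By summation, $\limsup_j2^j(\Phi(\bar x_j)-\Phi^*)\le4L\,2^{-r}$. Since $r$ is arbitrary, $n\Delta_n\to0$. □

We turn to the lower bounds. The next function is a smoothed maximum of shifted coordinates, as in [4, 7], and the smoothing uses an entropy, as in [17]. We apply the entropy to geometric moving averages of the dual variable, with a different weight at each coordinate. As a result, each query reveals at most one new coordinate, while the Lipschitz constant of the gradient stays bounded.

**Proposition 3.4.** *Let $(\delta_k)$ be positive and nonincreasing. There is a convex Fréchet differentiable function $\psi:\ell^\infty\to\mathbb R$, whose gradient is a $7$-Lipschitz map into $\ell^1$, with the following properties.*

(i) $0\le\psi(u)\le\sup_k\frac{\delta_k}k(u_k+6\delta_k)_+$ *for all $u$.*

(ii) *If $u_k=0$ for all $k\ge n$, then $\nabla\psi(u)$ is supported in $\{1,\dots,n\}$ and $\psi(u)\ge3\delta_n^2/(2n)$.*

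*Proof.* Let $\Sigma=\{\pi\in\ell^1:\pi\ge0,\ \sum\pi_k\le1\}$. This set is compact in the product topology. Put

$$G_k=\frac{\delta_k}k,\qquad b_j=3\sum_{k\ge j}2^{j-k}\frac{\delta_k^2}k\le6G_j\delta_j,\qquad t_k(\pi)=1+\sum_{i\le k}2^i\pi_i,\qquad s_k=2^{-k}t_k .$$

On $\Sigma$ we have $\sum_ks_k\le3$ and $0\le\log t_k\le3k/2$. With $\eta(t)=t\log t-t+1\ge0$, define

$$P(\pi)=\sum_kG_k^2\,2^{-k}\eta(t_k(\pi)),\qquad Q_u(\pi)=\sum_j\pi_j(G_ju_j+b_j)-P(\pi),\qquad\psi(u)=\max_\Sigma Q_u .$$

The $k$th term of $P$ is at most $3\delta_1^2s_k/(2k)$, and $G_ju_j+b_j\to0$. So both series converge uniformly on $\Sigma$, and the maximum exists. The function $\psi$ is convex. Since $P\ge0$ and $P(0)=0$, property (i) holds.

*Smoothness.* Write $|h|=\sum G_k|h_k|$. For $\pi,\pi'\in\Sigma$ let $h=\pi'-\pi$ and $\sigma_k=\sum_{i\le k}2^{i-k}h_i$. Then $h_k=\sigma_k-\sigma_{k-1}/2$, with $\sigma_0=0$. Along the segment from $\pi$ to $\pi'$, the $N$th partial sum of $P$ has second derivative

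$$\sum_{k\le N}\frac{G_k^2\sigma_k^2}{s_k}\ge\frac13\Big(\sum_{k\le N}G_k|\sigma_k|\Big)^2\ge\frac4{27}\Big(\sum_{k\le N}G_k|h_k|\Big)^2 .$$

The first inequality is Cauchy–Schwarz, and the second uses that $(G_k)$ is nonincreasing. Integrating and letting $N\to\infty$, we see that $P$ is $\frac4{27}$-strongly convex with respect to $|\cdot|$. Thus $Q_u$ has a unique maximizer $\pi(u)$, and

$$Q_u(\pi)\le\psi(u)-\tfrac2{27}|\pi-\pi(u)|^2\qquad(\pi\in\Sigma).$$

Apply this to the pairs $(u,\pi(u'))$ and $(u',\pi(u))$ and add. The result is $|\pi(u)-\pi(u')|\le\frac{27}4\|u-u'\|_\infty$. So $u\mapsto(G_k\pi_k(u))_k$ is a $\frac{27}4$-Lipschitz selection of $\partial\psi$ with values in $\ell^1$. It is therefore the Fréchet gradient of $\psi$.

*Property (ii).* Let $\Sigma_n$ consist of the elements of $\Sigma$ supported in $\{1,\dots,n\}$, and let $\bar\pi\in\Sigma_n$. The tangent inequality for $\eta$, applied termwise, gives

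$$Q_u(\pi)\le Q_u(\bar\pi)+\sum_j\theta_j(\pi_j-\bar\pi_j)\qquad(\pi\in\Sigma),\tag{3.6}$$

where

$$\theta_j=G_ju_j+b_j-\sum_{k\ge j}2^{j-k}G_k^2\log t_k(\bar\pi).$$

For $k\ge n$ we have $\log t_k(\bar\pi)=\Lambda$, where $\Lambda=\log t_n(\bar\pi)\le3n/2$. Hence, for $j\ge n$,

$$\theta_j=\sum_{i\ge0}2^{-i}\omega_{j+i},\qquad\omega_k=\delta_k^2\Big(\frac3k-\frac\Lambda{k^2}\Big).$$

The function $3/t-\Lambda/t^2$ is positive and nonincreasing on $[n,\infty)$. It follows that

$$\theta_j\le\theta_n\quad(j\ge n),\qquad\theta_n\ge\omega_n\ge\frac{3\delta_n^2}{2n}.\tag{3.7}$$

First let $\bar\pi$ maximize $Q_u$ on $\Sigma_n$. On this face $Q_u$ is a smooth function of $n$ variables, with gradient $(\theta_1,\dots,\theta_n)$ at $\bar\pi$. So the sum in (3.6) is nonpositive for $\pi\in\Sigma_n$. For general $\pi\in\Sigma$, moving all the mass beyond coordinate $n$ to coordinate $n$ does not decrease that sum, by (3.7). Hence $\bar\pi=\pi(u)$, which proves the assertion about the support.

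Next let $\bar\pi$ be the $n$th unit vector and take $\pi=0$ in (3.6). This gives $\psi(u)\ge Q_u(\bar\pi)\ge\theta_n$, and (3.7) completes the proof. □

A *response rule* receives subspaces $E_1,E_2,\dots$ of $X$ one at a time, with $\dim E_n\le2n$. It answers $E_n$ with a functional $a_n\in B_{X^*}\cap E_n^\perp$.

The rule *realizes* $(\delta_k)$ with radius $\rho$ if, whatever the subspaces are, for every $N$ there is $v\in\rho B_X$ with $\langle a_k,v\rangle\ge\delta_k$ for all $k\le N$. It realizes $(\delta_k)$ *exactly* if one $v$ always serves for all $k$.

**Proposition 3.5.** *Suppose that a positive nonincreasing sequence $(\delta_k)$ is realized with radius $\rho$. For every method and every $L>0$ there is a problem (1.1), with $f=0$ and a minimizing sequence in $6\rho B_X$, such that*

$$\Delta_n\ge\frac{L\delta_{n+1}^2}{10n}\qquad\text{for all }n\ge1.$$

*If the realization is exact, the problem has a solution in $6\rho B_X$.*

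*Proof.* We use a resisting oracle [4]. The function will be

$$g(x)=\frac L7\psi(Tx),\qquad Tx=(\langle a_k,x\rangle)_k.$$

Since $\|T\|\le1$, its gradient $\frac L7\sum_k(\nabla\psi(Tx))_k\,a_k$ is $L$-Lipschitz.

When the method asks about $y_n$, give the rule the subspace

$$E_n=\operatorname{span}\{y_1,\dots,y_n,x_1,\dots,x_{n-1}\}$$

and receive $a_n$. All the functionals $a_k$ with $k\ge n$ will vanish at $y_n$, so $Ty_n$ is already known. By Proposition 3.4(ii), both $g(y_n)$ and $\nabla g(y_n)$ are determined by $a_1,\dots,a_n$. Return these values. This defines every $a_n$ by induction, and all the answers agree with the final function $g$.

If $\|v\|\le\rho$ and $\langle a_k,v\rangle\ge\delta_k$ for $k\le N$, then Proposition 3.4(i) gives

$$0\le g(-6v)\le L\delta_1(\rho+\delta_1)/N.$$

Thus $\Phi^*=0$, and $6\rho B_X$ contains a minimizing sequence. In the exact case $g(-6v)=0$.

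Finally, $\langle a_k,x_n\rangle=0$ for $k\ge n+1$. By Proposition 3.4(ii),

$$g(x_n)\ge\frac{3L\delta_{n+1}^2}{14(n+1)}\ge\frac{L\delta_{n+1}^2}{10n}.\qquad\square$$

To construct response rules we use a variant of the asymptotic games of [21]. The game has $n$ rounds and a parameter $m$. In round $k$, player I chooses a subspace $E_k\subset X$ of dimension at most $m$, and player II chooses $a_k\in B_{X^*}\cap E_k^\perp$.

We say that I *can force* a property of $(a_1,\dots,a_n)$ if, for some $m$, he has a strategy that guarantees it. By playing sums of subspaces, he can follow finitely many strategies at once, each on its own set of rounds.

Call $\delta\in(0,\infty)^n$ *blocked* if I can force the existence of $c\in[0,\infty)^n$ with

$$\sum c_k\delta_k=1,\qquad\Big\|\sum c_ka_k\Big\|\le1 .$$

Games of finite length are determined. So if $\delta$ is not blocked, then for every $m$ player II has a strategy that guarantees

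$$\Big\|\sum c_ka_k\Big\|>\sum c_k\delta_k\qquad\text{for all }c\ge0,\ c\ne0.\tag{3.8}$$

**Proposition 3.6.** *Let $X$ be infinite-dimensional and $q=q(X)$. No finite positive sequence $\delta$ with $\|\delta\|_q<1$ is blocked.*

*Proof.* First let $q=2$. Let $n$ be the length of $\delta$, fix $m$, and choose $\|\delta\|_2<\theta<1$. Take a subspace of $X^*$ of dimension $m+n$ as in Lemma 2.3. Player II can choose legal moves in it that are orthonormal for $|\cdot|$. Then $\|\sum c_ka_k\|\ge\theta\|c\|_2$, which gives (3.8).

Now let $2<q\le\infty$, and suppose that $\delta$ is blocked. Choose $2<r<r'<q$ with $\sum\delta_k^r\le1$, and put $\mu=\min\delta_k$. We shall show that $q(X)\le r'$, a contradiction.

*Step 1: substitution.* If an entry $t$ of a blocked sequence is replaced by the string $t\delta$, the new sequence is blocked. Indeed, let $E$ be the subspace prescribed for the replaced round. Player I follows his strategy for $\delta$, adding $E$ to every move. He obtains $a=\sum c_ia_i\in B_{X^*}\cap E^\perp$ with $c\ge0$ and $\sum c_i\delta_i=1$. He treats $a$ as the reply to $E$ and resumes the old strategy. Expanding $a$ in the final combination gives the required coefficients.

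Clearly the sequence $(1)$ is blocked, and a blocked sequence remains blocked if entries are increased or appended.

*Step 2: small convex combinations.* Fix $N$ and put $\eta_N=N^{-1/r}/\mu$. Start from $(1)$ and substitute for every entry that exceeds $\eta_N$, until none is left. This process stops because $\max\delta_k<1$. Throughout, all entries are at least $N^{-1/r}$, and their $r$th powers sum to at most $1$. So the final sequence has at most $N$ entries.

Hence the constant sequence $\eta_N$ of length $N$ is blocked. This means that I can force $\operatorname{conv}\{a_1,\dots,a_N\}$ to contain a point of norm at most $\eta_N$.

*Step 3: small sums.* In a game of any length $n$, let I force the conclusion of Step 2 on every nonempty set of rounds. Then, for each $x\in B_X$, the $N$th largest of the numbers $\langle a_k,x\rangle$ is at most $\eta_N$. Since $\sum_{N\le n}N^{-1/r}\le2n^{1-1/r}$, we get

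$$\Big\|\sum_{k\le n}c_ka_k\Big\|\le\frac2\mu\,n^{1-1/r}\max_kc_k\qquad\text{for all }c\ge0.\tag{3.9}$$

*Step 4: martingales.* Fix $s\ge2$ with $1/s<1/r-1/r'$. Then fix $n\ge2$ with

$$\frac2\mu\,n^{1-1/r+1/s}\le n^{1-1/r'}.$$

Take a strategy that guarantees (3.9), and let $m$ be its parameter. Let $\tau_N$ be the supremum of the $L^s(X^*)$ norms of the sums in Lemma 2.1. It is finite and nondecreasing in $N$.

Split such a sum of length $nM$ into consecutive blocks $D_1,\dots,D_n$ of length $M$. For each outcome of the signs we define a play. Suppose that $a_1,\dots,a_{k-1}$ depend only on the signs before block $k$. Then so does the subspace $E_k$ prescribed by the strategy. Choose an Auerbach basis $(u_i)$ of $E_k$, extend its coordinate functionals to $u_i^*\in B_{X^*}$, and put

$$D_k'=\sum_i\langle D_k,u_i\rangle u_i^* .$$

Then $D_k-D_k'\in E_k^\perp$. Let $a_k$ be its normalization, or $0$ if it vanishes.

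Conditioning on the earlier signs gives $\|D_k\|_{L^s}\le\tau_M$. Under the same conditioning, each $\langle D_k,u_i\rangle$ is a sum of $M$ real martingale differences bounded by $1$. By Azuma's inequality, $\|D_k'\|_{L^s}\le mC_s\sqrt M$, where $C_s$ depends only on $s$.

Apply (3.9) to each play, with $c_k=\|D_k-D_k'\|$. Since $\|\max_kc_k\|_{L^s}\le n^{1/s}\max_k\|c_k\|_{L^s}$, we obtain

$$\tau_{nM}\le n^{1-1/r'}\tau_M+2nmC_s\sqrt M .$$

Take $M=n^j$ and divide by $(nM)^{1-1/r'}$. The error terms are summable in $j$, because $1-1/r'>1/2$. By monotonicity, $\tau_N=O(N^{1-1/r'})$. Lemma 2.1 now gives $q(X)\le r'$. □

**Proposition 3.7.** *Let $X$ be infinite-dimensional, $q=q(X)$ and $L,R>0$. Let $(e_n)$ be positive and nonincreasing, with*

$$ne_n\to0,\qquad\|(ne_n)\|_{q/2}\le10^{-6}LR^2 .$$

*For every method there is a problem (1.1), with $f=0$ and a solution in $RB_X$, such that $\Delta_n\ge e_n$ for all $n\ge1$.*

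*Proof.* Define a positive nonincreasing null sequence by

$$\delta_k^2=\frac{10}L\sup\{ne_n:n\ge\max(1,k-1)\}.$$

We claim that

$$\|\delta\|_q^2\le\frac{120}L\|(ne_n)\|_{q/2}.\tag{3.10}$$

This is clear for $q=\infty$. Otherwise put $s=q/2\ge1$. Monotonicity of $(e_n)$ gives

$$(ne_n)^s\le2^{s+1}\sum_{n/2\le i\le n}\frac{(ie_i)^s}i.$$

Therefore $(L\delta_k^2/10)^s\le2^{s+1}\sum_{i\ge(k-1)/2}(ie_i)^s/i$. On summing over $k$, each $i\ge1$ occurs at most $3i$ times. This proves (3.10).

We next realize $\delta$ exactly with radius $12\|\delta\|_q$. Split $\mathbb N$ into consecutive nonempty finite intervals $I_1,I_2,\dots$ such that

$$\rho_j:=\|(\delta_k)_{k\in I_j}\|_q\le2^{1-j}\|\delta\|_q .$$

Suppose that the rounds before $I_j$ have been played and that vectors $v_1,\dots,v_{j-1}$ have been chosen. Let $F$ be the span of the functionals chosen so far, and let $X_j$ be their common kernel. A $\frac14$-net of the unit sphere of $F$ yields a set $Z\subset B_X$ of at most $9^{\dim F}$ points such that

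$$\|b\|\le2\max_{z\in Z}|\langle b,z\rangle|\qquad(b\in F).$$

By Proposition 3.6, the sequence $(\delta_k/(2\rho_j))_{k\in I_j}$ is not blocked. In the rounds $k\in I_j$, use the strategy (3.8) for this sequence against the subspaces

$$E_k+\operatorname{span}\big(Z\cup\{v_1,\dots,v_{j-1}\}\big).$$

Their dimensions have a bound that is known before these rounds begin.

Let $a=\sum_{k\in I_j}c_ka_k$ with $c\ge0$ and $c\neq0$. Since $a$ vanishes on $Z$, every $b\in F$ satisfies $\|b\|\le2\|a-b\|$, and hence $\|a\|\le3\|a-b\|$. (This is Mazur's argument.) The norm of $a$ on $X_j$ equals $\operatorname{dist}(a,F)$, so

$$\sum_{k\in I_j}c_k\delta_k<2\rho_j\|a\|\le6\rho_j\,\|a|_{X_j}\| .$$

Consequently no hyperplane of $\mathbb R^{I_j}$ separates the convex sets

$$\{(\langle a_k,v\rangle)_{k\in I_j}:v\in6\rho_jB_{X_j}\}\qquad\text{and}\qquad\prod_{k\in I_j}[\delta_k,\infty).$$

They therefore meet. Choose $v_j\in6\rho_jB_{X_j}$ with $\langle a_k,v_j\rangle\ge\delta_k$ for all $k\in I_j$.

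By construction, $\langle a_k,v_i\rangle=0$ whenever $k\notin I_i$. Thus $v=\sum_jv_j$ satisfies $\|v\|\le12\|\delta\|_q$ and $\langle a_k,v\rangle\ge\delta_k$ for all $k$.

Proposition 3.5 now gives a problem with $\Delta_n\ge e_n$ for all $n$, and with a solution of norm at most $72\|\delta\|_q$. By (3.10) this norm is at most $R$, since $72^2\cdot120<10^6$. □

The next two response rules adapt classical arguments of James [22] and Stegall [23].

**Proposition 3.8.** *Let $X$ be nonreflexive and $L,R>0$.*

(i) *For every method there is a problem (1.1), with $f=0$ and a minimizing sequence in $RB_X$, such that*

$$\Delta_n\ge10^{-4}\,\frac{LR^2}n\qquad\text{for all }n\ge1 .$$

(ii) *If $X$ is nonseparable and is the dual of a separable space, the problem can be chosen to have a solution in $RB_X$.*

*Proof.* It suffices to realize the constant sequence $1/5$ with radius $1$, exactly in case (ii). The same rule then realizes the constant $R/30$ with radius $R/6$, and Proposition 3.5 gives $\Delta_n\ge LR^2/(9000n)$.

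(i) By Riesz's lemma there is $x^{**}\in B_{X^{**}}$ with $\operatorname{dist}(x^{**},X)>1/2$. The norm of $x^{**}$ on $E_n^\perp$ equals $\operatorname{dist}(x^{**},E_n)$. So we can choose $a_n\in B_{X^*}\cap E_n^\perp$ with $\langle x^{**},a_n\rangle>1/2$. By Goldstine's theorem, for every $N$ some $v\in B_X$ satisfies $\langle a_k,v\rangle>1/2$ for all $k\le N$.

(ii) Let $X=Y^*$ with $Y$ separable. Riesz's lemma and transfinite induction give an uncountable set $S_0\subset B_X$ whose points are at mutual distances greater than $1/2$. We construct uncountable sets $S_0\supset S_1\supset\cdots$ together with the responses.

Given $E_n$, only finitely many points of $S_0$ lie within $1/5$ of $E_n$. Otherwise two of their nearest points in $E_n$ would be within $1/10$ of each other, by compactness, which contradicts the separation.

For every other $x\in S_{n-1}$ there is $a\in B_Y\cap E_n^\perp$ with $\langle a,x\rangle>1/5$, because $E_n$ is weak* closed. We may take $a$ from a fixed countable dense subset of $B_Y\cap E_n^\perp$. Hence one element $a_n$ serves for an uncountable set $S_n\subset S_{n-1}$.

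The sets $\{v\in B_X:\langle a_k,v\rangle\ge1/5\text{ for }k\le n\}$ are nonempty, decreasing and weak* compact. So they have a common point, and the realization is exact. □

**Theorem 3.1.** *Let $X$ be an infinite-dimensional Banach space, and let $(e_n)$ be positive and nonincreasing. For deterministic methods and problems (1.1) with a bounded minimizing sequence, the following hold.*

(i) *If $X$ is not reflexive, then $(e_n)$ is unavoidable if and only if $\sup_nne_n<\infty$.*

(ii) *If $X$ is reflexive but not superreflexive, then $(e_n)$ is unavoidable if and only if $ne_n\to0$.*

(iii) *Let $X$ be superreflexive and $q=q(X)$. If $\sum(ne_n)^{q/2}<\infty$, then $(e_n)$ is unavoidable. The converse holds if $X$ has an equivalent $q$-uniformly convex norm. In any case, an unavoidable sequence satisfies $\sum(ne_n)^{r/2}<\infty$ for every $r>q$.*

*Moreover, $X$ is reflexive if and only if some method satisfies $\Delta_n=o(1/n)$ on every such problem.*

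*Proof.* Sufficiency in (i) follows from Proposition 3.8(i). Sufficiency in (ii) and (iii) follows from Proposition 3.7 with $R$ large enough.

For necessity, apply the definition of unavoidability to one particular method. In (i) use the method of Proposition 3.3(i). In (ii) use Algorithm 3.1 with parameter $\infty$. In (iii) use it with an equivalent $q$- or $r$-uniformly convex norm. In the last two cases Proposition 3.2 gives the required condition.

The final assertion follows from Proposition 3.2 with parameter $\infty$ and Proposition 3.8(i). □

**Theorem 3.2.** *Admit only solvable problems in the definition of unavoidability, and let $(e_n)$ be positive and nonincreasing.*

(i) *If $X$ is separable and not reflexive, then $(e_n)$ is unavoidable if and only if $ne_n\to0$.*

(ii) *If $X$ is a nonseparable dual of a separable space, then $(e_n)$ is unavoidable if and only if $\sup_nne_n<\infty$.*

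*In particular, the dual of a separable space admits a deterministic method with $\Delta_n=o(1/n)$ on every solvable problem if and only if it has the Radon–Nikodým property.*

*Proof.* In (i) we have $q(X)=\infty$, so Propositions 3.7 and 3.3(ii) apply. In (ii) the space is not reflexive, so Propositions 3.8(ii) and 3.3(i) apply. Finally, the dual of a separable space has the Radon–Nikodým property exactly when it is separable [23]. The last assertion thus follows from Propositions 3.3(ii) and 3.8(ii). □

**Remark 3.2.** The hard problems have $f=0$ and $\Phi^*=0$, so knowing the optimal value does not help. The same proofs work when $f$ is the indicator function of $RB_X$. Randomized methods are not covered. Algorithm 3.1 stores all its linearizations, and we make no claim about the cost of its subproblems.

## 4. Examples

Let $X=L^p[0,1]$ with $1<p<\infty$. Then $q=q(X)=\max\{2,p\}$, and the usual norm attains this value. For $a\ge0$, Theorem 3.1 shows that

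$$e_n=\frac1{n^{1+2/q}\,(\log(n+1))^a}$$

is unavoidable if and only if $a>2/q$. In particular, the worst-case order $n^{-1-2/q}$ is beaten on every individual problem.

Next let $X_0$ be the $\ell^2$-sum of the spaces $(\mathbb R^k,\|\cdot\|_k)$, $k\ge2$. It is reflexive, strictly convex and smooth, so it meets the standing assumptions on the space in [2]. It is not superreflexive, because its summands are uniformly isomorphic to $(\mathbb R^k,\|\cdot\|_\infty)$. In $X_0$, Algorithm 3.1 has error $o(1/n)$ on every problem. However, for any $\rho_n\downarrow0$, every deterministic method has error at least $\rho_n/n$ at all steps on some solvable problem.

Table 1 collects the criteria for these and other classical spaces.

**Table 1.** Necessary and sufficient conditions for a nonincreasing positive sequence $(e_n)$ to be unavoidable.

| Space | Problems with a bounded minimizing sequence | Solvable problems |
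|---|---|---|
| $\ell^p$, $L^p[0,1]$, $1<p\le2$ | $\sum ne_n<\infty$ | $\sum ne_n<\infty$ |
| $\ell^p$, $L^p[0,1]$, $2<p<\infty$ | $\sum(ne_n)^{p/2}<\infty$ | $\sum(ne_n)^{p/2}<\infty$ |
| $X_0$ | $ne_n\to0$ | $ne_n\to0$ |
| $c_0$, $\ell^1$, $L^1[0,1]$, $C[0,1]$ | $\sup ne_n<\infty$ | $ne_n\to0$ |
| $\ell^\infty$, $L^\infty[0,1]$, Radon measures on $[0,1]$ | $\sup ne_n<\infty$ | $\sup ne_n<\infty$ |
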